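# Real-time proximal gradient method without terminal constraints: a Jordan block criterion for long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

The real-time proximal gradient method (PGM) for linear model predictive control (MPC) takes one projected gradient step per sample. Unless the plant is asymptotically stable, its stability guarantee rests on a terminal constraint. This paper examines when a long horizon can replace that constraint. The setting is a stabilizable plant with input constraints, positive definite stage weights, a zero-padded warm start, and a step size that is a fixed fraction of the classical bound. Suppose that no eigenvalue of the plant lies outside the unit circle, and that the sizes of the Jordan blocks on the circle are all equal or form the set $\{1,2\}$ or $\{2,3\}$. Then, from a cold start, every sufficiently long horizon stabilizes any given bounded set of initial states, with no need for a terminal cost. For single-input plants this list is exact: every other plant has weights and a step size for which infinitely many horizons give an unstable loop.

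*Keywords:* linear model predictive control, proximal gradient method, terminal constraints, marginally stable systems.

## 1. Introduction

Model predictive control (MPC) usually obtains stability in one of two ways. The optimal control problem is equipped with a suitable terminal cost and constraint [1], or its horizon is made long enough [2, 3, 4]. For a stabilizable linear plant with positive definite weights, the second route always gives local stability. Its proofs, however, concern the optimal solution, which embedded hardware may have no time to compute.

Several results remove the terminal constraint while allowing incomplete optimization. Grüne and Pannek [5] iterate until a stability test is passed. Graichen and Kugi [6] and Liao-McPherson et al. [7] combine a Lyapunov terminal cost with sufficiently many iterations, and the iteration bounds in [7] grow with the condition number of the problem. Chen, Bullo and Dall'Anese [8] allow a single iteration if the sampling period is small enough. At a fixed sampling period, one iteration suffices when terminal ingredients make the shifted input trajectory decrease the cost [9, 10].

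The real-time proximal gradient method (PGM) of Van Parys, Verbandt, Swevers and Pipeleers [11] is of the last kind. For a stable plant with box constraints, an update consists of a gradient step, a saturation and a shift. As soon as the plant contains an integrator, a terminal equality constraint is added, and the projection needs an inner Broyden iteration. It is pointed out in [11, Section 4.2] that long-horizon results cannot be used to avoid this, because they presuppose optimality.

This paper asks whether a long horizon works nevertheless. The difficulty is that a longer horizon weakens the single gradient step. With a Jordan block of size $\nu$ on the unit circle, the step size shrinks like $N^{-2\nu}$ in the horizon length $N$. Under Assumption 1 below, the following is proven for long horizons.

1. Asymptotically stable plants are stabilized globally (Theorem 1).
2. Marginally stable plants are stabilized semi-globally from a cold start if their block sizes on the unit circle are all equal, or form the set $\{1,2\}$ or $\{2,3\}$ (Theorem 2).
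3. For every other marginally stable single-input plant and every step size factor, some weights make a positive fraction of all horizons destabilizing (Theorem 3).
4. Exponentially unstable plants are not stabilized with small step size factors, and with no factor at all if they have unstable eigenvalues of two different moduli (Theorem 4).

Items 2 and 3 are the main contribution. In contrast to [5]–[11], Theorem 2 needs no additional iterations, fast sampling or terminal ingredients. Its proof adapts two classical devices: weighted energy estimates of Caccioppoli type and Artstein's reduction [12].

Section 2 states the problem and Section 3 collects estimates on the predictions. Sections 4 and 5 prove stability and instability. Section 6 gives examples and Section 7 concludes.

## 2. Problem description

Consider the plant

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U\subset\mathbb R^m. \tag{1}$$

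A state $x$ and an input trajectory $q=\{q(0),\dots,q(N-1)\}$ generate the prediction $s(0)=x$, $s(i+1)=As(i)+Bq(i)$, abbreviated as $s=\Phi x+Gq$. Its cost is

$$V_N(x,q)=\frac12\sum_{i=0}^{N}s(i)^TQ_is(i)+\frac12\sum_{i=0}^{N-1}q(i)^TRq(i), \tag{2}$$

with $Q_i=Q$ for $i<N$ and $Q_N=P$. Write $\nabla_qV_N=Fq+Hx$ and $L=\operatorname{eig}_{\max}(F)$. With the shift $Sq=\{q(1),\dots,q(N-1),0\}$, the real-time PGM without terminal constraint gives the closed loop

$$\begin{aligned}
q_k^+&=\operatorname{proj}_{\mathbb U^N}\big(q_k-\gamma(Fq_k+Hx_k)\big),\\
x_{k+1}&=Ax_k+Bq_k^+(0),\\
q_{k+1}&=Sq_k^+,
\end{aligned}\tag{3}$$

where $q_0\in\mathbb U^N$. A cold start means $q_0=0$.

**Assumption 1.** *The pair $(A,B)$ is stabilizable, and $\mathbb U$ is closed and convex with $0$ in its interior. The weights satisfy $Q\succ0$, $R\succ0$, $P\succeq0$, and $\gamma=\theta/L$ with step size factor $\theta\in(0,2)$. The quantities $Q,R,P,\theta$ do not depend on $N$.*

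No Lyapunov inequality is imposed on $P$, and $P=0$ is allowed. Near the origin, (3) coincides with the *linear loop* obtained by deleting the projection. The loop is called *unstable* if the linear loop has an eigenvalue of modulus greater than one. A plant is called *marginally stable* if its spectral radius is $\rho(A)=1$.

**Definition 1.** *Let $\Sigma(A)$ be the set of sizes of the Jordan blocks of $A$ on the unit circle. The matrix $A$ is admissible if $\rho(A)\le1$ and $\Sigma(A)$ is empty, a singleton, $\{1,2\}$ or $\{2,3\}$.*

Throughout, $N$ is sufficiently large. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $N$, time and the initial condition, and $\asymp$ denotes a two-sided bound. The Euclidean norm of a vector or trajectory is $|\cdot|$, and $|\cdot|_J$ restricts it to the samples in $J$. The sum and the maximum of the sample norms are $|\cdot|_1$ and $|\cdot|_\infty$. For closed-loop signals, $\|a\|^2=\sum_{k=0}^T|a_k|^2$ with an arbitrary finite $T\ge N$.

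Summation by parts gives, for fixed $\mu\ne1$ with $|\mu|=1$ and $w$ bounded in $C^1[0,1]$,

$$\sum_{j=i}^{i'}\mu^jw(j/N)=O(1),\qquad 0\le i\le i'\le N. \tag{4}$$

## 3. Estimates on the predictions

### 3.1. Cost and adjoint

The adjoint $p$ and the gradient $g=Fq+Hx$ of a prediction are

$$p(i)=\sum_{j=i}^N(A^T)^{j-i}Q_js(j),\qquad g(i)=Rq(i)+B^Tp(i+1). \tag{5}$$

Put $\pi(i)=p(i)^Ts(i)$. Then $\pi(N)=s(N)^TPs(N)\ge0$, and substituting $Bq(i)=s(i+1)-As(i)$ gives

$$q(i)^Tg(i)=s(i)^TQs(i)+q(i)^TRq(i)+\pi(i+1)-\pi(i). \tag{6}$$

Moreover $V_N\asymp|s|^2+|q|^2$, and

$$V_N(Ax+Bq(0),Sq)\le V_N(x,q)-\tfrac12x^TQx+C|s(N)|^2. \tag{7}$$

Terminal ingredients serve to remove the last term of (7). Here it has to be estimated.

Let $\delta_k=q_k^+-q_k$. Since $q_k^+=S^kq_0+\sum_{j=0}^kS^j\delta_{k-j}$ and $S^N=0$,

$$\|q\|\le\sqrt N|q_0|+N\|\delta\|,\quad \|u\|\le|q_0|+\sqrt N\|\delta\|,\quad |q_k^+|_\infty\le|q_0|+\sqrt N\big\||\delta|_\infty\big\| \tag{8}$$

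for $k\le T$.

### 3.2. Modes on the unit circle

Let $\rho(A)=1$ and $\nu=\max\Sigma(A)$. A block of size $d$ with eigenvalue $\lambda$ on the unit circle has complex coordinates $y_0,\dots,y_{d-1}$ in which $A$ acts as $y_l\mapsto\lambda(y_l+y_{l+1})$, where $y_d=0$. Call $l$ the *level*, and define

$$|y|_{(M)}^2=\sum_{\text{blocks}}\sum_lM^{2l}|y_l|^2 .$$

The powers $A^j$ with $|j|\le M$ are uniformly bounded in this norm.

On a block of size $\nu$, the last row $b$ of $B$ is nonzero by stabilizability, and the input $\lambda^ib^*$ produces a response of order $i^\nu$. Together with $|A^jB|\lesssim N^{\nu-1}$ for $j\le N$, this shows that $L\asymp N^{2\nu}$ and $\gamma\asymp N^{-2\nu}$.

**Lemma 1.** *Let $\mathcal A$ consist of such blocks, of sizes at most $\nu$, and let $(\mathcal C,\mathcal A)$ be observable. If $M$ is large and $y(j+1)=\mathcal Ay(j)+r(j)$ for $0\le j<M$, then*

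$$M\max_{0\le j\le M}|y(j)|_{(M)}^2\lesssim\sum_{j<M}\big(|\mathcal Cy(j)|^2+M^{2\nu}|r(j)|^2\big).$$

*Proof.* For $|v|_{(M)}=1$ and $j\le M$,

$$\mathcal C\mathcal A^jv=\sum_\lambda\lambda^j\sum_l\frac{(j/M)^l}{l!}\,\mathcal C_\lambda M^lv_{\lambda,l}+O(1/M).$$

Here $v_{\lambda,l}$ collects the level-$l$ coordinates of the blocks at $\lambda$. The matrix $\mathcal C_\lambda$ is the restriction of $\mathcal C$ to the eigenspace, and it is injective by observability. By (4), different eigenvalues decouple in the mean square. Linear independence of the monomials then gives $\sum_{j<M}|\mathcal C\mathcal A^jv|^2\gtrsim M$, which settles the case $r=0$. The forced response is at most $CM^{\nu-1/2}|r|$ in the norm $|\cdot|_{(M)}$, and subtracting it gives the general case. $\square$

### 3.3. Dominant and weak modes

Now let $A$ also be admissible. Blocks of size $\nu$ are called *dominant* and blocks of size $\nu-1$ *weak*. Weak blocks occur only if $\nu\in\{2,3\}$. Let $\Pi_0,\Pi_{\rm d},\Pi_{\rm w}$ be the projectors of a real invariant splitting into asymptotically stable, dominant and weak parts. Put

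$$\Pi_{\rm f}=\Pi_0+\Pi_{\rm d},\qquad \Lambda q=\sum_{i<N}A^{-1-i}\Pi_{\rm w}Bq(i),$$

where $A$ is inverted on the weak subspace. Note that $|\Lambda q|_{(N)}\lesssim N^{\nu-2}|q|_1$.

**Lemma 2.** *The splitting can be chosen, independently of $N$, such that every prediction satisfies*

$$|\Pi_{\rm w}^Tp|_\infty\lesssim N^{\nu-2}\big(|\Pi_{\rm f}s|_\infty+|q|_1+|\Pi_{\rm w}s|_1\big), \tag{9}$$

$$\big|\Lambda B^T\Pi_{\rm f}^Tp(\cdot+1)\big|_{(N)}\lesssim N^{\nu-2}\big(|p|_\infty+|s|_1\big), \tag{10}$$

*and such that the adjoint $p^\xi$ of the free response from a weak state $\xi$ satisfies*

$$|p^\xi|_\infty\lesssim N^{\nu-1}|\xi|_{(N)}. \tag{11}$$

*Proof.* At an eigenvalue $\lambda$, let $y_l$ and $w_l$ collect the dominant and weak coordinates of level $l$. The substitutions $y_l\to y_l+D_1w_l$ and $w_l\to w_l+D_2y_{l+1}$, for $l\le\nu-2$, preserve the Jordan form.

Choose $D_1$ so that the weak eigenvectors at $\lambda$ are $Q$-orthogonal to the dominant ones. Then choose $D_2$, which does not move the weak subspace, so that the rows of $B$ belonging to $w_{\nu-2}$ are orthogonal to those belonging to $y_{\nu-1}$. Conjugate choices at $\bar\lambda$ keep the splitting real.

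Suppose that $y(j+1)=\mathcal Ay(j)+r(j)$ for a fixed matrix $\mathcal A$, that $|\lambda|=1$, and that a fixed row $c$ vanishes on $\ker(\lambda-\mathcal A)$. Then $c=c'(\lambda-\mathcal A)$ for some $c'$, so

$$\lambda^{-j}cy(j)=c'\big(\lambda^{1-j}y(j)-\lambda^{-j}y(j+1)+\lambda^{-j}r(j)\big).$$

For an affine scalar sequence $\alpha$, summation by parts over any interval gives

$$\Big|\sum_j\alpha(j)\lambda^{-j}cy(j)\Big|\lesssim|\alpha|_\infty\big(|y|_\infty+|r|_1\big). \tag{12}$$

For weak $\xi$ and $0\le j\le N$, the vector $A^j\xi$ is a sum of terms $\alpha(j)\lambda^jv$, up to $O(|\xi|_{(N)}/N)$. Here $v$ is a weak eigenvector and $\alpha$ is affine with $|\alpha|_\infty\lesssim|\xi|_{(N)}$. By the choice of $D_1$, (12) applies with $c=v^*Q$ to every trajectory $y(j+1)=Ay(j)+r(j)$ in the range of $\Pi_{\rm f}$. Hence

$$\Big|\sum_{j=i}^N(A^j\xi)^TQ_jy(j)\Big|\lesssim|\xi|_{(N)}\big(|y|_\infty+|r|_1\big). \tag{13}$$

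To obtain (9), pair $p(i)$ with a weak unit vector $\zeta$. Apply (13) to $\xi=A^{-i}\zeta$ and $y=\Pi_{\rm f}s$, and bound the contribution of $\Pi_{\rm w}s$ termwise. To obtain (11), pair $p^\xi(i)$ with a unit vector $\zeta$. Apply (13) to $y(j)=A^{j-i}\Pi_{\rm f}\zeta$, and again bound the weak part termwise.

Finally, each scaled coordinate of $A^{-1-i}\Pi_{\rm w}B$ equals $\alpha(i)\lambda^{-1-i}b+O(N^{\nu-3})$. Here $b$ is the last row of $B$ in the block, and $\alpha$ is affine with $|\alpha|_\infty\lesssim N^{\nu-2}$. By the choice of $D_2$, the row $bB^T$ vanishes on $\ker(\bar\lambda-A^T)$ within the range of $\Pi_{\rm f}^T$. Applying (12) at $\bar\lambda$ to $y(j)=\Pi_{\rm f}^Tp(N-j)$ proves (10). $\square$

## 4. Closed-loop stability

### 4.1. Stable systems

**Theorem 1.** *Under Assumption 1 and with $\rho(A)<1$, the origin of (3) is exponentially stable on $\mathbb R^n\times\mathbb U^N$ for all sufficiently large $N$.*

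*Proof.* For $\rho(A)<\varrho<1$, the blocks of $F$ and $H$ satisfy $|F_{ij}|\lesssim\varrho^{|i-j|}$ and $|H_i|\lesssim\varrho^i$. Thus $L\asymp1$. Since $R\succ0$, the matrix $I-\gamma F$ is a contraction, uniformly in $N$.

Let $\varphi$ multiply sample $i$ by $e^{-a(N-i)}$. As $a\downarrow0$, the matrix $\varphi F\varphi^{-1}$ tends to $F$ uniformly in $N$. Neither the projection nor the shift increases $|\varphi q|$. For a small fixed $a>0$ and some $\varrho_1<1$, therefore,

$$|\varphi q_{k+1}|\le\varrho_1|\varphi q_k|+Ce^{-aN}|x_k|.$$

The prediction $s_k$ from $(x_k,q_k)$ obeys $|s_k(N-1)|\lesssim|\varphi q_k|+e^{-aN}|x_k|$.

The PGM step lowers $V_N$ by at least $(1-\theta/2)|\delta_k|^2/\gamma$ [11, proof of Theorem 1]. The terminal state predicted from $(x_k,q_k^+)$ is $s_{k+1}(N-1)$. Sum these decreases for $k\le T$ and (7) for $k<T$, and use $V_N(x_T,q_T^+)\gtrsim|x_T|^2$. This gives

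$$\|x\|^2+\|\delta\|^2\lesssim V_N(x_0,q_0)+\|s(N-1)\|^2\lesssim|x_0|^2+|q_0|^2+e^{-2aN}\|x\|^2 .$$

The last term is absorbed for large $N$. By (8), $\sum_k|(x_k,q_k)|^2\le C_N|(x_0,q_0)|^2$ for every initial condition. By time invariance, the tails of this series decrease geometrically. $\square$

### 4.2. Marginally stable systems

Let $A$ be admissible with $\rho(A)=1$, and consider the linear loop. The weak modes are separated through

$$\xi_k=\Pi_{\rm w}x_k+\Lambda q_k,\qquad \tilde x_k=x_k-\xi_k,\qquad f_k=H\xi_k .$$

In this subsection, $s_k,p_k,g_k,\pi_k$ belong to the prediction from $(\tilde x_k,q_k)$. Direct substitution gives

$$\begin{gathered}
\delta_k=-\gamma(g_k+f_k),\qquad \xi_{k+1}=A(\xi_k+\Lambda\delta_k),\\
\tilde x_{k+1}=A(\tilde x_k-\Lambda\delta_k)+Bu_k,\qquad \Pi_{\rm w}s_k(i)=-\sum_{j\ge i}A^{i-1-j}\Pi_{\rm w}Bq_k(j).
\end{gathered}\tag{14}$$

Fix the window length $M=\lceil N^{1-1/(2\nu)}\rceil$, so that $M^{2\nu}\asymp1/(\gamma N)$ and $M/N\to0$. Define

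$$\begin{gathered}
Y_0^2=N^{2\nu-1}\big(|x_0|^2+N|q_0|^2\big),\qquad Z^2=\frac1N\sum_{k\le T}|\xi_k|_{(N)}^2,\\
Y^2=Y_0^2+Z^2+\|\delta\|^2/\gamma+\|\Pi_{\rm f}x\|^2 .
\end{gathered}$$

From (8), (11) and (14),

$$\|q\|\lesssim N^{1-\nu}Y,\quad\|u\|\lesssim M^{-\nu}Y,\quad\|f\|\lesssim N^\nu Z,\quad\|g\|\lesssim N^\nu Y. \tag{15}$$

The next two lemmas form a small-gain argument between $Y$ and $Z$.

**Lemma 3.** *The following bounds hold:*

$$\|s\|\lesssim\sqrt N\,Y,\qquad \big\||p|_\infty\big\|\lesssim N^\nu M^{-1/2}Y,\qquad Y\lesssim Y_0+\sqrt{N/M}\,Z .$$

*Proof.* Put $p^\circ=(I-\Pi_0)^Tp$ and $g^\circ(i)=B^Tp^\circ(i+1)$. Since $|\Pi_0^Tp|\lesssim|s|$, one has $|g^\circ|\lesssim|g|+|q|+|s|$.

Let $J_i=\{i,\dots,i+M-1\}$ for $i\le N/2$, and $J_i=\{i-M,\dots,i-1\}$ otherwise. Apply Lemma 1 to $\Pi_{\rm d}s$ with $\mathcal C=I$. Apply it also to $p^\circ$ in reversed time with $\mathcal C=B^T$, where observability follows from stabilizability. This yields

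$$\begin{aligned}
|\Pi_{\rm d}s(i)|_{(M)}&\lesssim M^{-1/2}\big(|s|_{J_i}+M^\nu|q|_{J_i}\big),\\
|p^\circ(i)|_{(M)}&\lesssim M^{\nu-1/2}\big(|s|_{J_i}+M^{-\nu}|g^\circ|_{J_i}\big).
\end{aligned}\tag{16}$$

The second norm uses the dual Jordan basis, which reverses the levels in each block. Split $\pi=\pi^0+\pi^{\rm d}+\pi^{\rm w}$ according to the three components of $s(i)$. Then

$$|\pi^{\rm d}(i)|\le M^{1-\nu}|p^\circ(i)|_{(M)}|\Pi_{\rm d}s(i)|_{(M)},\qquad|\pi^{\rm w}(i)|\lesssim N^{\nu-1}|s||q|. \tag{17}$$

The first bound holds because paired levels add up to $\nu-1$. The second follows from (5) and (14).

*Step 1: the whole prediction.* Apply Lemma 1 to the plant itself, on windows that cover $\{0,\dots,T\}$ at most twice. With (15), this gives $\sum_k|\Pi_{\rm d}x_k|_{(M)}^2\lesssim Y^2$. Since $\Pi_{\rm f}s_k(0)=\Pi_{\rm f}x_k$,

$$\|s\|^2\lesssim\|g\|\|q\|+\sum_k|\pi_k(0)|\lesssim NY^2+\sqrt M\big(\|s\|+\sqrt N\,Y\big)Y .$$

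The first inequality is the sum of (6), and the second uses (15)–(17). Hence $\|s\|+M^{-\nu}\|g^\circ\|\lesssim\sqrt N\,Y$. The bound on $p$ now follows from (16).

*Step 2: the end of the prediction.* Let $\varphi(i)=(i+1)/N$. The shift moves every sample to a smaller weight, so

$$(1+1/N)|\varphi q_{k+1}|^2\le|\varphi q_k^+|^2\le|\varphi q_k|^2-2\gamma\langle\varphi^2q_k,g_k+f_k\rangle+|\delta_k|^2 .$$

By (6), summation by parts and $\pi(N)\ge0$,

$$\langle\varphi^2q,g\rangle\ge\sum_{i<N}\varphi(i)^2s(i)^TQs(i)-\frac2N\sum_{i<N}\varphi(i)|\pi(i)|.$$

Define $E^2=\sum_{k\le T}\sum_{i<N}\varphi(i)^2\big(|s_k(i)|^2+M^{2\nu}|q_k(i)|^2\big)$. Summing over $k$ and dividing by $\gamma$ gives

$$E^2\lesssim Y^2+\sqrt N\,EZ+\frac1N\sum_{k,i}\varphi(i)|\pi_k(i)| .$$

One has $\varphi(i)\lesssim\varphi(j)$ for $j\in J_i$, and every index lies in at most $2M$ windows. By (16), (17), Step 1 and the Cauchy–Schwarz inequality, $\pi^{\rm d}$ contributes at most $CMN^{-1/2}EY$ to the last term. The contribution of $\pi^0$ is at most $CN^{-1/2}EY$. That of $\pi^{\rm w}$ is at most $C\sqrt N\,Y^2$, and it is present only if $\nu\ge2$, in which case $\sqrt N\le M^2/N$. Consequently

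$$E^2\lesssim(M^2/N)Y^2+NZ^2 .$$

Each component of $s(N-1)$ is controlled by $E$. For the dominant one, use (16). The weak one is $O(|q(N-1)|)$ by (14). The stable one is $O(|s(j)|+|q|_{J_{N-1}})$ for each $j\in J_{N-1}$, and the square of this bound can be averaged over $j$. Therefore

$$\|s(N-1)\|^2\lesssim\frac{E^2}{M}\lesssim\frac MN\,Y^2+\frac NM\,Z^2. \tag{18}$$

*Step 3: the cost balance.* Expand the quadratic $V_N$, using (14) and $|\Phi\Lambda\delta|\lesssim N^{\nu-1}|\delta|$:

$$V_N(\tilde x-\Lambda\delta,q+\delta)\le V_N(\tilde x,q)-\Big(1-\frac\theta2\Big)\frac{|\delta|^2}{\gamma}+|f||\delta|+CN^{\nu-1}|\delta|\big(|s|+N^\nu|\delta|\big).$$

By (14), shifting the pair on the left gives $(\tilde x_{k+1},q_{k+1})$. Also $\Pi_{\rm f}(\tilde x_k-\Lambda\delta_k)=\Pi_{\rm f}x_k$. Since $|\xi_0|_{(N)}\lesssim N^{-3/2}Y_0$, the initial cost is $O(Y_0^2)$. Summing with (7) as in Theorem 1, and inserting (18), gives

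$$Y^2\lesssim Y_0^2+ZY+\Big(\frac1{\sqrt N}+\frac MN\Big)Y^2+\frac NM\,Z^2 .$$

The coefficient of $Y^2$ on the right tends to zero, which proves the last bound. $\square$

**Lemma 4.** *The weak modes satisfy $Z\lesssim M^{-1/2}Y$.*

*Proof.* Assume that weak modes are present, as otherwise $Z=0$. By (14),

$$\xi_{k+1}=A(I-\gamma\Lambda H)\xi_k-\gamma A\Lambda g_k .$$

Split $g$ into $Rq$ and the parts generated by $\Pi_{\rm w}^Tp$ and $\Pi_{\rm f}^Tp$. Use (9), (10), (15), Lemma 3 and $|\Pi_{\rm w}s|_1\lesssim N^{\nu-1}|q|_1$. The three parts contribute, in this order,

$$\big\||\Lambda g|_{(N)}\big\|\lesssim\big(N^{-1/2}+N^{2\nu-5/2}+N^{2\nu-2}M^{-1/2}\big)Y\lesssim N^{2\nu-2}M^{-1/2}Y. \tag{19}$$

It remains to show that $A(I-\gamma\Lambda H)$ contracts the weak subspace. By (10) and (11), up to $O(N^{2\nu-3}|\xi|_{(N)})$ in the scaled norm,

$$\Lambda H\xi=\sum_{0\le i<j\le N}A^{-1-i}\Pi_{\rm w}B\,\big(A^{j-1-i}\Pi_{\rm w}B\big)^TQ_jA^j\xi .$$

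By (4), terms whose three factors do not share the same eigenvalue are within the same error. The remaining terms are Riemann sums.

Let $B_\lambda$ collect the last rows of $B$ in the weak blocks at $\lambda$, and let $C_\lambda$ collect their eigenvectors. In the coordinates $N^lw_l$,

$$N^{2-2\nu}\Lambda H=\bigoplus_\lambda\Theta\otimes\big(B_\lambda B_\lambda^*\,C_\lambda^*QC_\lambda\big)+O(1/N).$$

Here $\Theta=1/2$ for $\nu=2$, while for $\nu=3$

$$\Theta=\int_0^1\!\!\int_0^t(t-r)\begin{bmatrix}-r\\1\end{bmatrix}\begin{bmatrix}1&t\end{bmatrix}dr\,dt=\begin{bmatrix}-1/24&-1/30\\1/6&1/8\end{bmatrix}.$$

Both $B_\lambda B_\lambda^*$ and $C_\lambda^*QC_\lambda$ are positive definite, the first by stabilizability. A fixed change of basis among the weak blocks therefore makes their product diagonal and positive. Up to $O(N^{-3})$, the matrix $\gamma\Lambda H$ is then a direct sum of blocks $\kappa N^{-2}\Theta$ with $\kappa\asymp1$.

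For $\nu=2$, the blocks of $A(I-\gamma\Lambda H)$ are $\lambda(1-\kappa/(2N^2))$, which contract. For $\nu=3$, multiply the second coordinate of each block by $\sqrt{6N/\kappa}$. Up to an overall error $O(N^{-5/2})$, the blocks become

$$\lambda\left(I+a\begin{bmatrix}0&1\\-1&0\end{bmatrix}+\frac{\kappa}{N^2}\begin{bmatrix}1/24&0\\0&-1/8\end{bmatrix}\right),\qquad a=\sqrt{\kappa/6}\;N^{-3/2}.$$

Take the quadratic form with matrix $\left[\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right]$, where $ab=\kappa/(12N^2)$, so that $b=O(N^{-1/2})$. In one step its matrix changes by

$$2ab\operatorname{diag}(-1,1)+\frac{2\kappa}{N^2}\operatorname{diag}\Big(\frac1{24},-\frac18\Big)+O(N^{-5/2})=-\frac{\kappa}{12N^2}I+O(N^{-5/2}).$$

In both cases, $A(I-\gamma\Lambda H)$ contracts by a factor $1-cN^{-2}$, with $c>0$, in a norm that lies between $|\cdot|_{(N)}$ and $\sqrt N|\cdot|_{(N)}$ up to constants. Hence

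$$\sqrt N\,Z\lesssim N^{3/2}|\xi_0|_{(N)}+N^{5/2}\gamma\big\||\Lambda g|_{(N)}\big\|\lesssim Y_0+\sqrt{N/M}\,Y .$$

The first inequality is Young's convolution inequality, and the second uses (19). Since $Y_0\le Y$, the claim follows. $\square$

**Theorem 2.** *Let Assumption 1 hold, let $A$ be admissible with $\rho(A)=1$, and put $\nu=\max\Sigma(A)$. There are $c>0$ and $N_0$ such that, for all $N\ge N_0$, the origin of (3) is exponentially stable and its region of attraction contains*

$$\big\{(x_0,q_0):\ |x_0|^2+N|q_0|^2\le c\,N^{1-1/(2\nu)}\big\}.$$

*In particular, from a cold start, any bounded set of initial states is attracted for all sufficiently long horizons.*

*Proof.* Without weak modes, Lemma 3 gives $Y\lesssim Y_0$. With weak modes, Lemmas 3 and 4 give $Y\lesssim Y_0+(\sqrt N/M)Y$. In that case $M\ge N^{3/4}$, so again $Y\lesssim Y_0$. This bound is uniform in $T$. Every solution of the linear loop is thus square summable, and the linear loop is exponentially stable.

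By (5), (11), (15) and Lemma 3,

$$\big\||\delta|_\infty\big\|\lesssim\gamma\big(\|q\|+\big\||p|_\infty\big\|+N^{\nu-1/2}Z\big)\lesssim N^{-\nu}M^{-1/2}Y_0 .$$

Now (8) gives $|q_k^+|_\infty^2\lesssim(|x_0|^2+N|q_0|^2)/M$ for every $k$. For small $c$, all planned inputs of the linear loop stay in $\mathbb U$, so its solution also solves (3). $\square$

**Remark 1.** On the certified region the input constraints never become active. The long horizon turns the real-time PGM into a low-gain controller, in the spirit of Lin and Saberi [13].

## 5. Closed-loop instability

### 5.1. Marginally stable systems

For $\nu\ge3$, let $\mathcal V$ denote $\nu$-fold integration from $0$ on $L^2[0,1]$. Put $K=\mathcal V^*\mathcal V$ and $h(t)=(1-t)^{\nu-1}/(\nu-1)!$. The following lemma ensures that no choice of step size cancels the destabilizing term found below.

**Lemma 5.** *If $\operatorname{Re}a<0$ and $w+aKw=h$, then $w(0)\ne0$.*

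*Proof.* Suppose $w(0)=0$. Then $a(Kw)(0)=h(0)$, so $w=aK'w$, where $K'$ has the continuous kernel

$$K'(t,r)=h(t)K(0,r)/h(0)-K(t,r).$$

Since $w\ne0$, the number $1/a$ is an eigenvalue of $K'$.

The step kernel $1_{r\le t}$ is totally nonnegative, meaning that all its minors on increasing points are nonnegative. By the Cauchy–Binet formula, so is the composed kernel $K$. Moreover $h(t)=\lim_{r\uparrow1}\nu!\,K(t,r)/(1-r)^\nu$. For increasing points $t_i$ and $r_j$ in $(0,1)$, a Schur complement therefore gives

$$h(0)\det[K'(t_i,r_j)]=\det\begin{bmatrix}K(0,r_j)&h(0)\\K(t_i,r_j)&h(t_i)\end{bmatrix}\ge0 .$$

So $K'$ is totally nonnegative. A totally nonnegative matrix has only real nonnegative eigenvalues (Gantmacher and Krein, see [14]). The Fredholm determinant of $K'$ is the locally uniform limit of the determinants of its Riemann discretizations. By Hurwitz's theorem, every nonzero eigenvalue of $K'$ is positive. This contradicts $\operatorname{Re}(1/a)<0$. $\square$

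**Theorem 3.** *Let Assumption 1 hold with $m=1$ and $\rho(A)=1$, and put $\nu=\max\Sigma(A)$.*

*(i) If $\Sigma(A)$ contains $d=\nu-1\ge3$, then (3) is unstable for all sufficiently large $N$, whatever $Q,R,P,\theta$ are.*

*(ii) If $\Sigma(A)$ contains some $d\le\nu-2$, then for $P=0$ and any $R$ and $\theta$ there is a $Q\succ0$ such that (3) is unstable on a set of horizons of positive lower density.*

*Proof.* With a single input, each eigenvalue on the unit circle has one Jordan block. Let $\lambda$ carry a block of size $d$, with spectral projector $\Pi$ and eigenvector $v=(\lambda^{-1}A-I)^{d-1}\Pi B\neq0$. Let $\mu$ range over the eigenvalues with a block of size $\nu$, and define $v_\mu$ likewise. Then

$$A^jB=\sum_\mu\mu^j\frac{j^{\nu-1}}{(\nu-1)!}v_\mu+O(1+j^{\nu-2}).$$

The goal is to find an unstable eigenvalue $z$ close to $\lambda$.

*Step 1: elimination of the other modes.* For $|z-\lambda|\le1/N$ and $\delta\in\mathbb C^N$, define

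$$\begin{gathered}
q^+=\sum_{j\ge0}z^{-j}S^j\delta,\qquad q=q^+-\delta,\qquad u=q^+(0),\\
\tilde x=(z-A)^{-1}(I-\Pi)Bu,\qquad s=\Phi\tilde x+Gq,\qquad \mathcal M(z)\delta=\delta+\gamma(Fq+H\tilde x).
\end{gathered}$$

The resolvent is taken on the range of $I-\Pi$, where it is bounded. Since $Sq^+=zq$, induction on $i$ gives

$$(I-\Pi)s(i)=(z-A)^{-1}(I-\Pi)\big(A(G\delta)(i)+Bq^+(i)\big), \tag{20}$$

with $q^+(N)=0$. Furthermore $|q^+|_\infty\lesssim\sqrt N|\delta|$ and $|\Pi s|_\infty\lesssim N^{d+1/2}|\delta|$. It follows that

$$|s|_\infty\lesssim N^{\nu-1/2}|\delta|, \tag{21}$$

and that $\mathcal M(z)$ is analytic and uniformly bounded.

Take $z=\lambda$ and extend $V_N$ as a Hermitian form. Shifting $(\tilde x,q^+)$ gives $\lambda(\tilde x,q)+(\Pi Bu,0)$, where $|\Phi\Pi Bu|\lesssim N^d|\delta|$. Hence (7) and (21) give

$$V_N(\tilde x,q)\le V_N(\tilde x,q+\delta)+CN^{2\nu-1}|\delta|^2 .$$

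Expanding the right side shows that $\operatorname{Re}\delta^*\mathcal M(\lambda)\delta\ge(1-\theta/2-C/N)|\delta|^2$. By Cauchy's estimate, $\mathcal M(z)^{-1}$ is uniformly bounded on $|z-\lambda|\le c/N$ for a small fixed $c>0$.

*Step 2: a scalar characteristic equation.* For $\xi$ in the range of $\Pi$, solve $\mathcal M(z)\delta=-\gamma H\xi$. By (4) and (5), $|H\xi|_\infty\lesssim N^{\nu-1}|\xi|_{(N)}$. Thus $|\delta|\lesssim N^{-\nu-1/2}|\xi|_{(N)}$, and (21) gives $|s|_1\lesssim|\xi|_{(N)}$. Inserting (5) in $u=\sum_iz^{-i}\delta(i)$ gives $u=-\gamma U(z)\xi$, where

$$U(z)\xi=R\sum_iz^{-i}q(i)+\sum_jb_z(j)^TQ_j\big(A^j\xi+s(j)\big),\qquad b_z(j)=\sum_{i<j}z^{-i}A^{j-1-i}B. \tag{22}$$

The component of $b_z(j)$ at $\bar\lambda$ is $O(N^d)$. Its other components are those of $(A-z^{-1})^{-1}(A^j-z^{-j})B$. By (4), therefore,

$$|U(z)\xi|\lesssim N^\ell|\xi|_{(N)},\qquad\ell=\max(d+1,\nu-1).$$

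If $z\neq\lambda$ and $\xi=(z-A)^{-1}\Pi B$ results in $u=1$, then $(\tilde x+\xi,q)$ is an eigenvector of the linear loop with eigenvalue $z$. Write $z=\lambda(1+\sigma/N)$. The vector $\hat\xi(\sigma)=(\sigma/N)^d(z-A)^{-1}\Pi B$ is polynomial in $\sigma$ and bounded in $|\cdot|_{(N)}$, and $\hat\xi(0)=v/\lambda$. The condition $u=1$ becomes

$$\sigma^d+\eta_N\psi_N(\sigma)=0,\qquad\eta_N=\gamma N^{d+\ell}\to0,\qquad\psi_N(\sigma)=N^{-\ell}U(z)\hat\xi(\sigma). \tag{23}$$

The functions $\psi_N$ are analytic and uniformly bounded on $|\sigma|\le c$.

Suppose $|\psi_N(0)|\gtrsim1$, and let $\sigma_0$ be a $d$-th root of $-\eta_N\psi_N(0)$. By Rouché's theorem, (23) has a root $\sigma_0(1+o(1))$. The loop is therefore unstable if some such $\sigma_0$ satisfies $\operatorname{Re}\sigma_0\gtrsim|\sigma_0|$.

*Step 3: part (i).* Set $z=\lambda$ and $\xi=v$ in (22). The leading terms of $\overline{b_\lambda(j)}$ at the frequencies $\lambda$ and $\mu$ are

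$$\lambda^{j-1}\frac{j^d}{d!}v\qquad\text{and}\qquad\frac{\mu^j}{\mu-\lambda}\,\frac{j^{\nu-1}}{(\nu-1)!}v_\mu . \tag{24}$$

The first, paired with $\lambda^jv$, contributes $\lambda N^{d+1}v^*Qv/(d+1)!+O(N^d)$. All other contributions to (22) are $O(N^{\nu-1})$. For $d=\nu-1$, this gives $\psi_N(0)\to v^*Qv/\nu!>0$. One root $\sigma_0$ then has argument tending to $\pi/d\le\pi/3$, which proves (i).

*Step 4: the terms of order $N^{\nu-1}$.* Now let $d\le\nu-2$ and $P=0$. First the limit of the step size is needed. Up to $o(1)$ in operator norm, $N^{-\nu}Q^{1/2}G$ is the sum of the convolutions $G_\mu$ with kernels $N^{-\nu}\mu^jj^{\nu-1}Q^{1/2}v_\mu/(\nu-1)!$. Their squared norms tend to $v_\mu^*Qv_\mu\operatorname{eig}_{\max}(K)$. By (4), $G_\mu^*G_{\mu'}$ and $G_\mu G_{\mu'}^*$ tend to zero for $\mu\ne\mu'$. The norm of the sum is thus asymptotic to the largest of these norms, and

$$\gamma N^{2\nu}\to\bar\gamma=\frac{\theta}{\operatorname{eig}_{\max}(K)\max_\mu v_\mu^*Qv_\mu}.$$

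Define

$$a_\mu=\frac{\bar\gamma\,\mu\,v_\mu^*Qv_\mu}{\lambda-\mu},\qquad w_\mu=(I+a_\mu K)^{-1}h,\qquad c_\mu=\Big(\frac\lambda\mu\Big)^N\frac{\mu^2\,v_\mu^*Qv}{\lambda-\mu}.$$

Since $\operatorname{Re}(\mu/(\lambda-\mu))=-1/2$, one has $-\theta/2\le\operatorname{eig}_{\max}(K)\operatorname{Re}a_\mu<0$. So $w_\mu$ exists and is smooth, and $w_\mu(0)\ne0$ by Lemma 5.

Summation by parts in (5) gives

$$(Hv)(i)=N^{\nu-1}\sum_\mu\mu^ic_\mu h(i/N)+O(N^{\nu-2}).$$

Consider the trial increment $\delta(i)=-\gamma N^{\nu-1}\sum_\mu\mu^ic_\mu w_\mu(i/N)$. For it, $\Pi s=O(N^{-2})$, and (4) and (20) give, uniformly in $i$,

$$Ns(i)=-\bar\gamma\sum_\mu\frac{\mu^ic_\mu}{\lambda-\mu}(\mathcal Vw_\mu)(i/N)\,v_\mu+o(1). \tag{25}$$

Inserting this in (5) shows that

$$(\mathcal M(\lambda)\delta)(i)=-\gamma N^{\nu-1}\Big(\sum_\mu\mu^ic_\mu(w_\mu+a_\mu Kw_\mu)(i/N)+o(1)\Big),$$

which equals $-\gamma(Hv)(i)+o(\gamma N^{\nu-1})$. As $\mathcal M(\lambda)^{-1}$ is bounded, (21) shows that (25) also holds for the exact solution.

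In (22), the second term of (24) paired with $\lambda^jv$ contributes $\lambda N^{\nu-1}c_\mu h(0)/(\lambda-\mu)$ to leading order. Paired with (25), it contributes the same expression with $h(0)$ replaced by $-a_\mu(Kw_\mu)(0)$. Apart from the term found in Step 3, everything else is $o(N^{\nu-1})$. Since $h-a_\mu Kw_\mu=w_\mu$,

$$\psi_N(0)=\alpha+\beta(N)+o(1),\qquad\beta(N)=\sum_\mu\Big(\frac\lambda\mu\Big)^N\frac{\mu^2w_\mu(0)}{(\lambda-\mu)^2}\,v_\mu^*Qv . \tag{26}$$

Here $\alpha=v^*Qv/(d+1)!$ if $d=\nu-2$, and $\alpha=0$ otherwise.

*Step 5: part (ii).* Start from any $Q\succ0$ with $v_\mu^*Qv\ne0$ for some $\mu$, which holds generically. The frequencies $\lambda/\mu$ are distinct and different from $1$. Hence $\beta$ has mean zero and positive mean square.

Replace $Q$ by $D^TQD$. The real matrix $D$ acts as $\tau\neq0$ on the spectral subspace of $\lambda$, as $\bar\tau$ on that of $\bar\lambda$, and as the identity on the others. This leaves every $w_\mu$ unchanged and turns $\alpha+\beta(N)$ into $|\tau|^2\alpha+\tau\beta(N)$.

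If $\lambda$ is real, then $\beta$ is real and $\tau$ is taken positive. Otherwise, choose the phase of $\tau$ so that $\operatorname{Re}(\tau\beta)$ has positive mean square. In both cases $\operatorname{Re}(\tau\beta)/|\tau|$ is bounded, with mean zero and positive mean square. It is therefore below some $-c'<0$ on a set of positive lower density.

For a small fixed $|\tau|$ and all large $N$ in this set, $\operatorname{Re}\psi_N(0)\le-c'|\tau|/2$. The principal root $\sigma_0$ then meets the condition of Step 2. $\square$

**Remark 2.** The proof explains Definition 1. A smaller block receives feedback of order $\gamma N^{d+1}$ from its own cost. It also receives feedback of order $\gamma N^{\nu-1}$ through the dominant blocks, with a phase that rotates with $N$. The former prevails for all weights only if $d=\nu-1$. Even then the loop gain $\eta_N$ vanishes, and (23) has a root in the right half-plane as soon as $d\ge3$.

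### 5.2. Unstable systems

**Theorem 4.** *Let Assumption 1 hold with $\rho(A)>1$. There is a $\theta_0>0$, depending on the plant and the weights, such that (3) is unstable for all $\theta<\theta_0$ and all large $N$. If $A$ has an eigenvalue with $1<|\lambda|<\rho(A)$, then for every $\theta\in(0,2)$ the loop is unstable for all large $N$.*

*Proof.* For $|z|>1$, let $W_N(z)$ be the first block row of $\gamma\big(I-z^{-1}(I-\gamma F)S\big)^{-1}H$. Every zero of $\det(z-A+BW_N(z))$ in $|z|>1$ is an eigenvalue of the linear loop.

One has $|Gq|^2\lesssim L|q|^2$. By stabilizability, every state is a combination of columns of $B,\dots,A^{n-1}B$ and an asymptotically stable state. Hence also $|\Phi x|^2\lesssim L|x|^2$. Since $(I-\gamma F)S$ is nonexpansive,

$$|W_N(z)x|\lesssim\frac{\theta|z|}{|z|-1}\,\frac{|\Phi x|}{\sqrt L}\lesssim\frac{\theta|z|}{|z|-1}|x|,$$

with constants independent of $\theta$. Rouché's theorem on a small circle around an unstable eigenvalue of $A$ proves the first claim.

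For the second claim, let $Av=\lambda v$ with $v\ne0$. As $|\Phi v|\lesssim|\lambda|^N$ and $\sqrt L\gtrsim\rho(A)^N$, one has $W_N(z)v\to0$. By Montel's theorem, every sequence of horizons tending to infinity has a subsequence along which $W_N$ converges locally uniformly. The limiting determinant vanishes at $\lambda$, and it is nonzero for large $|z|$. By Hurwitz's theorem, closed-loop eigenvalues converge to $\lambda$ along that subsequence. So only finitely many horizons can fail to be unstable. $\square$

An inadmissible matrix with $\rho(A)=1$ falls under (i) or (ii) of Theorem 3. Theorems 1–4 thus give the following classification.

**Corollary 1.** *Let $(A,B)$ be a stabilizable single-input plant and let $\mathbb U$ be as in Assumption 1. The following are equivalent.*

*(a) For every choice of $Q,R,P,\theta$ in Assumption 1, the origin of (3) is locally exponentially stable for all sufficiently large $N$.*

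*(b) The matrix $A$ is admissible.*

## 6. Examples

### 6.1. Pendulum cart and tilting table

The cart with a hanging pendulum in [11] has one integrator and otherwise stable modes, so $\Sigma(A)=\{1\}$. The ball on the tilting table is a double integrator in each direction, so $\Sigma(A)=\{2\}$. Theorem 2 covers both linear models, provided that the output weights used in [11] are made positive definite. For long horizons, the Broyden iteration can then be deleted, and the update is the same as for a stable plant.

### 6.2. Failure at odd horizons

Take $P=0$, any $R>0$, and

$$A=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&0\\0&0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\\1\end{bmatrix},\qquad Q=\begin{bmatrix}1&0&0&0.1\\0&1&0&0\\0&0&1&0\\0.1&0&0&0.02\end{bmatrix}.$$

Here $\Sigma(A)=\{1,3\}$, $\lambda=-1$ and $\mu=1$, and (26) reads

$$\psi_N(0)=\frac1{100}+(-1)^N\frac{w_1(0)}{40}+o(1).$$

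The number $a_1$ is negative and $K$ has a nonnegative kernel, so the Neumann series gives $w_1(0)\ge h(0)=1/2$. For every $\theta\in(0,2)$, the loop is therefore unstable at all sufficiently large odd horizons.

Deleting the mode at $-1$ gives an admissible plant. So does enlarging it to a controllable Jordan block of size two. By Theorem 2, both modified plants are stabilized at every sufficiently long horizon.

## 7. Conclusion

This paper relates the need for a terminal constraint in the real-time PGM to the Jordan structure of the plant. Under Assumption 1, a long horizon replaces that constraint for marginally stable plants whose blocks on the unit circle have equal sizes, sizes one and two, or sizes two and three. Together with the asymptotically stable plants, these are the only single-input plants for which this works for all weights and step size factors.

The results are nominal and asymptotic. They give no numerical value for the required horizon and no bound on the performance loss. For multi-input marginally stable plants, the criterion is proven to be sufficient only.
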